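\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathcal V}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Contraction and Convergence Rates of a Continuous-Time Self-Appraisal Model with General Time-Varying Stochastic Interaction Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The continuous-time distributed self-appraisal model is known to converge exponentially fast to the democratic state when its time-varying relative interaction matrices are doubly stochastic and uniformly jointly strongly connected. We remove the double stochasticity. We exhibit a metric on the open simplex in which the distance between two solutions never increases, whatever the stochastic interaction matrices are. Under the connectivity assumption alone, any two non-autocratic solutions approach each other at the rate $O(1/t)$ in this metric, and this order is optimal. The approach is uniformly exponential if and only if the network does not stay close to a star for arbitrarily long periods. As consequences, we prove the conjecture of Xia, Liu, Ba\c{s}ar and Sun that a common left eigenvector implies convergence, and we show that periodic interactions lead to a single periodic regime. For doubly stochastic matrices and $n$ individuals, we obtain an exponent of the optimal order $n^{-2}$ that does not depend on the initial state.
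\end{abstract}

\section{Introduction}

The DeGroot--Friedkin model \cite{JiMiFrBu15} describes how the self-confidence of the members of a group changes as they discuss a sequence of issues. In its distributed versions, each individual updates her self-appraisal using only information from her neighbors. A discrete-time version was introduced in \cite{XuLiBa15}, and the continuous-time version studied here in \cite{ChLiBeXuBa17}. See \cite{AnYe21} for a survey.

For the continuous-time model with a fixed relative interaction matrix, Chen et al.\ \cite{ChLiBeXuBa17} proved convergence on rooted graphs when no weight exceeds $1/2$. Xia, Liu, Ba\c{s}ar and Sun \cite{XiLiBaSu17} treated switching matrices that are doubly stochastic, and proved that all self-appraisals tend to $1/n$ exponentially fast. Their exponent depends on the initial state and is superexponentially small in $n$. They observed numerically that the state can oscillate without double stochasticity, and conjectured that it converges if the matrices share a left eigenvector for the eigenvalue one. They also left open the case of a general fixed stochastic matrix.

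More has since been proved in discrete time. Ye et al.\ \cite{YeLiAnYuBa18} showed by contraction analysis that the original, centralized DeGroot--Friedkin model forgets its initial state when it switches among irreducible matrices without star topology. Theirs is the closest earlier result in spirit to ours. It concerns a different system, which depends on each matrix only through its dominant left eigenvector. For the distributed discrete-time model, Jia, Friedkin and Bullo \cite{JiFrBu20} treated general fixed matrices, and \cite{XiLiJoBa16} treated time-varying doubly stochastic ones. We know of no result on either distributed model for general time-varying stochastic matrices.

This paper gives such a result in continuous time, and improves the main theorem of \cite{XiLiBaSu17} in three ways. First, we allow arbitrary measurable stochastic matrices under an integral connectivity condition. We prove that the initial state is always forgotten, find the worst-case order of the rate, and characterize when forgetting is uniformly exponential. Second, we identify the limit when the matrices have a common left eigenvector or are periodic. This proves the conjecture above and covers every fixed irreducible matrix. Third, in the setting of \cite{XiLiBaSu17} we obtain an exponent that is independent of the initial state and at least $n^{n-3}$ times as large as the one given there.

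Section \ref{model} recalls the model, and Section \ref{motivating} illustrates the obstacles. The theorems are stated in Section \ref{result} and proved in Section \ref{analysis}. Section \ref{discussion} examines their sharpness and scope, and Section \ref{conclusion} concludes.

\subsection{Notations}

Throughout, $n\ge3$ and $\V=\{1,\dots,n\}$. The unit vectors of $\R^n$ are $e_1,\dots,e_n$, and $\bm 1$ is their sum. Inequalities between vectors are entrywise. We write
\[
\Delta_n=\{x\ge0:\bm1^\top x=1\},\qquad
\tilde\Delta_n=\Delta_n\setminus\{e_1,\dots,e_n\},\qquad
\Delta_n^\circ=\{x\in\Delta_n:x>0\}.
\]
A \emph{cut} is a nonempty proper subset $S$ of $\V$, and $S^c$ is its complement. For $x\in\R^n$, put $x_S=\sum_{i\in S}x_i$. For any real vector $v$, put $\osc v=\max_iv_i-\min_iv_i$. A stochastic matrix is a nonnegative matrix with unit row sums. Finally, let
\[
f(p)=p(1-p),\qquad \psi(p)=\ln\frac{p}{1-p},
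\]
so that $\psi'=1/f$ on $(0,1)$.

\section{The Model}\label{model}

Let $x_i(t)$ be the self-appraisal of individual $i$, and let $c_{ij}(t)$ be the relative weight that she gives to individual $j$. The relative interaction matrix $C(t)=[c_{ij}(t)]$ is stochastic, has zero diagonal, and is a measurable function of $t\ge0$. The model of \cite{ChLiBeXuBa17,XiLiBaSu17} is
\begin{equation}\label{eq:sys}
\dot x_i=-f(x_i)+\sum_{j\in\V}c_{ji}(t)f(x_j),\qquad i\in\V.
\end{equation}
The sum measures the importance of $i$ to the others, and $f(x_i)$ measures the importance of the others to $i$. Solutions are absolutely continuous, and differential relations are meant almost everywhere.

The simplex $\Delta_n$ is positively invariant. Indeed, if $f$ is replaced by the Lipschitz function $\max\{f,0\}$, then $\bm1^\top x$ is conserved and $\dot x_i\ge0$ whenever $x_i\le0$. Solutions of the modified system therefore stay in $\Delta_n$, where the two systems agree. The autocratic states $e_i$ are equilibria.

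Along a solution in $\Delta_n$, define
\[
h(t)=\max_ix_i(t),\qquad l(t)=\min_ix_i(t),\qquad V(t)=h(t)-l(t),\qquad s(t)=1-h(t).
\]
For fixed $i$, the quantity $w=1-x_i=\sum_{j\ne i}x_j$ has $f(w)=f(x_i)$, and so
\begin{equation}\label{eq:w}
\dot w=\sum_{j\ne i}(1-c_{ji})f(x_j)-\sum_{j\ne i}x_j(w-x_j).
\end{equation}
In particular, $-w^2\le\dot w\le w$. Since also $\dot x_i\ge-x_i$, we have
\begin{equation}\label{eq:basic}
x_i(t+\tau)\ge e^{-\tau}x_i(t),\qquad e^{-\tau}s(t)\le s(t+\tau)\le e^{\tau}s(t),\qquad\tau\ge0.
\end{equation}
Hence $\Delta_n^\circ$ and $\tilde\Delta_n$ are positively invariant too.

\section{A Motivating Example}\label{motivating}

Solutions of \eqref{eq:sys} need not converge, so we ask whether they approach one another. Consider the star with $c_{j1}=1$ and $c_{1j}=1/(n-1)$ for $j\ne1$. If $x_2=\dots=x_n$ initially, then this persists, and \eqref{eq:w} with $i=1$ becomes $\dot w=-\frac{n-2}{n-1}w^2$. Therefore
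\begin{equation}\label{eq:star}
\psi(x_1(t))=\ln\Big(a+\frac{n-2}{n-1}\,t\Big),\qquad a=\frac{x_1(0)}{1-x_1(0)}.
\end{equation}
Two such solutions approach each other only polynomially fast, although the graph is fixed and strongly connected. An exponential estimate must therefore exclude stars.

There is also an obstacle to the usual proofs. For a fixed irreducible doubly stochastic matrix, solutions starting arbitrarily near the equilibrium $e_1$ tend to $\frac1n\bm1$, so the flow is not nonexpansive in any norm. Moreover, $f$ decreases beyond $1/2$, so the Jacobian of \eqref{eq:sys} can have negative off-diagonal entries.

We therefore use a distance that places the boundary of the simplex at infinity:
\begin{equation}\label{eq:metric}
d(x,y)=\max_{S\text{ a cut}}|\psi(x_S)-\psi(y_S)|
=\max_{S\text{ a cut}}\ln\frac{x_S\,y_{S^c}}{x_{S^c}\,y_S},\qquad x,y\in\Delta_n^\circ.
\end{equation}
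This metric is a relative of Hilbert's projective metric. Its balls occur in imprecise probability, as the constant odds ratio model restricted to events \cite{Wa91,MiMoDe19}. Since $\psi'\ge4$ and $\|x-y\|_1=2\max_S(x_S-y_S)$,
\begin{equation}\label{eq:l1}
\|x-y\|_1\le\tfrac12d(x,y)\le\tfrac14\big(e^{2d(x,y)}-1\big).
\end{equation}

\section{Main Results}\label{result}

For a cut $S$ and an individual $i$, let
\[
\chi_S(t)=\sum_{j\in S}\sum_{k\notin S}c_{jk}(t),\qquad
\omega_i(t)=\sum_{j\ne i}\big(1-c_{ji}(t)\big).
\]
Thus $\chi_S$ is the weight of the arcs leaving $S$, and $\omega_i$ is the weight of the arcs that avoid $i$. We call the network a \emph{star centered at $i$} if $\omega_i=0$ almost everywhere.

\begin{assumption}\label{ass:1}
There are $T>0$ and $\delta\in(0,1]$ such that $\int_t^{t+T}\chi_S\ge\delta$ for every cut $S$ and every $t\ge0$.
\end{assumption}

\begin{assumption}\label{ass:2}
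There are $T>0$ and $\delta\in(0,1]$ such that $\int_t^{t+T}\omega_i\ge\delta$ for every $i\in\V$ and every $t\ge0$.
\end{assumption}

When both assumptions are in use, we take the larger $T$ and the smaller $\delta$. Taking a singleton for $S$ shows that $\delta\le T$. Put
\[
L=(n-1)T,\qquad \kappa=\frac1n\Big(\frac{\delta e^{-2T}}{2n}\Big)^{n-1}.
\]

We say that \eqref{eq:sys} is \emph{uniformly exponentially forgetting} if there is $\lambda>0$ with the following property. For all $p,q\in\tilde\Delta_n$ there is $M$ such that, for every $t_0\ge0$, the solutions with $x(t_0)=p$ and $y(t_0)=q$ satisfy $\|x(t)-y(t)\|_1\le Me^{-\lambda(t-t_0)}$ for all $t\ge t_0$.

\begin{theorem}\label{thm:1}
Let $x$ and $y$ be solutions of \eqref{eq:sys} in $\tilde\Delta_n$.
\begin{itemize}
\item[(a)] If $x(t_0),y(t_0)\in\Delta_n^\circ$, then $d(x(t),y(t))$ is nonincreasing for $t\ge t_0$.
\end{itemize}
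Suppose now that Assumption \ref{ass:1} holds.
\begin{itemize}
\item[(b)] For $t\ge L$, both solutions lie in $\Delta_n^\circ$ and
\[
2\|x(t)-y(t)\|_1\le d(x(t),y(t))\le M/t,
\]
where $M$ depends only on $n,\delta,T,x(0)$ and $y(0)$.
\item[(c)] If $x(t_0)\in\Delta_n^\circ$ and $y(t)\ge\epsilon\bm1>0$ for all $t\ge t_0$, then for $t\ge t_0$,
\begin{equation}\label{eq:exp}
\|x(t)-y(t)\|_1\le\frac{e^{2d(x(t_0),y(t_0))}-1}{4}\,
\exp\Big(-\frac{\delta\epsilon^2}{2}\Big\lfloor\frac{t-t_0}{T}\Big\rfloor\Big).
\end{equation}
\item[(d)] The system is uniformly exponentially forgetting if and only if Assumption \ref{ass:2} holds. In that case the solution with $y(0)=\frac1n\bm1$ satisfies $y(t)\ge\epsilon\bm1$ for all $t\ge0$, with $\epsilon=\kappa^2\delta/(3T)$.
\end{itemize}
\end{theorem}

By \eqref{eq:star}, the order $1/t$ of the bound on $d$ in (b) cannot be improved for any $n\ge3$. The next theorem identifies the common limiting behavior in several cases.

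\begin{theorem}\label{thm:2}
Suppose that Assumption \ref{ass:1} holds and $x(0)\in\tilde\Delta_n$.
\begin{itemize}
\item[(a)] If every $C(t)$ is doubly stochastic, then for every $t_0$ with $l(t_0)>0$, in particular for $t_0=L$,
\begin{equation}\label{eq:ds}
V(t)\le\big\|x(t)-\tfrac1n\bm1\big\|_1\le\frac14\Big(\frac{h(t_0)^2}{l(t_0)^2}-1\Big)
\exp\Big(-\frac{\delta}{2n^2}\Big\lfloor\frac{t-t_0}{T}\Big\rfloor\Big),\qquad t\ge t_0.
\end{equation}
\item[(b)] If the network is a star centered at $i$, then $x(t)\to e_i$ and $1-x_i(t)=\Theta(1/t)$.
\item[(c)] Suppose that the network is not a star and that $\zeta^\top C(t)=\zeta^\top$ for some $\zeta\ne0$ and all $t$. Then $\zeta$ can be scaled to lie in $\Delta_n^\circ$, and after this scaling
\[
\epsilon:=(1-2\max_i\zeta_i)\min_i\zeta_i>0.
\]
There is an equilibrium $x^*\ge\epsilon\bm1$, determined by $\zeta$ alone, such that $x(t)\to x^*$. The bound \eqref{eq:exp} holds with $y\equiv x^*$ and $t_0=L$.
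\item[(d)] If the network is not a star and $C$ has period $P$, then there is exactly one $P$-periodic solution in $\tilde\Delta_n$. It lies in $\Delta_n^\circ$, and $x$ approaches it exponentially fast.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:1}
In \cite{XiLiBaSu17}, $C$ is doubly stochastic and piecewise constant, with dwell times in $[\underline\tau,\bar\tau]$. Its nonzero entries are at least $\gamma$, and the union of any $B$ consecutive graphs is strongly connected. Even without double stochasticity, these conditions imply Assumption \ref{ass:1} with $T=(B+1)\bar\tau$ and $\delta=\min\{1,\gamma\underline\tau\}$. Parts (b) and (c) of Theorem \ref{thm:2} thus show that double stochasticity can be replaced by a common left eigenvector, as conjectured in \cite{XiLiBaSu17}. They also apply to every fixed irreducible $C$, with no upper bound on its entries.
\end{remark}

\section{Analysis}\label{analysis}

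We follow the differential approach to contraction \cite{LoSl98,FoSe14}: we bound infinitesimal displacements in a state-dependent norm and then integrate along paths. To find suitable paths we use Frank's discrete separation theorem. Recall that a set function $F$ is submodular if $F(S)+F(R)\ge F(S\cup R)+F(S\cap R)$ for all $S,R$, and supermodular if $-F$ is submodular.

\begin{lemma}[Frank \cite{Fr82}]\label{lm:frank}
Let $F$ be submodular and $G$ supermodular on the subsets of $\V$, with $F(\emptyset)=G(\emptyset)=0$ and $G\le F$. Then some $z\in\R^n$ satisfies $G(S)\le z_S\le F(S)$ for all $S\subseteq\V$.
\end{lemma}

\begin{lemma}\label{lm:chain}
For $x,y\in\Delta_n^\circ$ and any integer $m\ge1$, there are points $z^0=y,z^1,\dots,z^m=x$ in $\Delta_n^\circ$ with $d(z^{k-1},z^k)\le d(x,y)/m$ for $k=1,\dots,m$.
\end{lemma}

\begin{proof}
Let $D=d(x,y)$ and $0\le r\le D$. By induction, it is enough to find $z\in\Delta_n^\circ$ with $d(z,y)\le r$ and $d(z,x)\le D-r$.

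The map $\phi_a(p)=e^ap/(1-p+e^ap)$ fixes $0$ and $1$ and satisfies $\psi\circ\phi_a=\psi+a$. It is concave on $[0,1]$ for $a\ge0$ and convex for $a\le0$. Hence $F(S)=\phi_r(y_S)$ is submodular and $G(S)=\phi_{r-D}(x_S)$ is supermodular. Also $G\le F$, because $\psi(x_S)\le\psi(y_S)+D$ on cuts.

The vector $z$ given by Lemma \ref{lm:frank} has $z_\V=1$ and $z_i\ge G(\{i\})>0$. For every cut, $\psi(z_S)-\psi(y_S)\le r$ and $\psi(x_S)-\psi(z_S)\le D-r$. Passing to $S^c$ reverses the sign of both differences, so the same bounds hold for their absolute values.
\end{proof}

The following inequality is the source of the contraction.

\begin{lemma}\label{lm:three}
Let $p,q,r\ge\epsilon>0$ with $p+q+r=1$. Let $u\ge1-\epsilon^2$ and $v,w\ge-1$ satisfy $f(p)u+f(q)v+f(r)w=0$. Then
\[
E:=\frac{f(q)}{f(p)}\big[(1-2q)v-(1-2p)u\big]\le-\frac{\epsilon^2}{2}.
\]
\end{lemma}

\begin{proof}
Suppose first that $q\le1/2$. Put $b=p+q-2pq\in[0,1]$. Expanding with $r=1-p-q$ gives
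\[
(1-2q)f(p)+(1-2p)f(q)=rb,\qquad (1-2q)f(r)=r(b-2q^2).
\]
Since $f(q)v\le f(r)-f(p)u$ and $1-2q\ge0$,
\[
f(p)E\le r(b-2q^2)-rbu\le r(\epsilon^2-2q^2)\le-rq^2.
\]
As $f(p)\le q+r$ and $qr/(q+r)\ge\epsilon/2$, this gives $E\le-\epsilon^2/2$.

Suppose next that $q>1/2$. Then $p<1-q<1/2$, so $f(q)\ge f(p)$. The expression in brackets is at most $(2q-1)-(1-2p)+\epsilon^2=-2r+\epsilon^2\le-\epsilon$. Hence $E\le-\epsilon$.
\end{proof}

A \emph{variation} along a solution $x$ is a solution $\xi$ of
\begin{equation}\label{eq:var}
\dot\xi_i=-(1-2x_i)\xi_i+\sum_jc_{ji}(1-2x_j)\xi_j,\qquad\bm1^\top\xi=0.
\end{equation}
The derivative of a solution with respect to its initial state, in a direction parallel to $\Delta_n$, is a variation. When $x(t)\in\Delta_n^\circ$, put
\[
u_S(t)=\frac{\xi_S(t)}{f(x_S(t))},\qquad N(t)=\max_{S\text{ a cut}}u_S(t).
\]
Since $u_{S^c}=-u_S$, we have $|u_S|\le N$ for every cut. Let $z^\theta$, $\theta\in[0,1]$, be the solutions whose initial states run affinely along a segment, and let $N^\theta$ correspond to $\xi=\partial_\theta z^\theta$. Then $\partial_\theta\psi(z^\theta_S)=u_S$. Thus, once all $z^\theta(t)$ lie in $\Delta_n^\circ$,
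\begin{equation}\label{eq:length}
d\big(z^{\theta=0}(t),z^{\theta=1}(t)\big)\le\int_0^1N^\theta(t)\,d\theta.
\end{equation}
Call an interval $[t_1,t_2]$ \emph{$\delta$-connected}, where $0<\delta\le1$, if $\int_{t_1}^{t_2}\chi_S\ge\delta$ for every cut $S$.

\begin{lemma}\label{lm:inf}
Along any solution $x$ in $\Delta_n^\circ$, the function $N$ is nonincreasing. If $[t_1,t_2]$ is $\delta$-connected and $x\ge\epsilon\bm1$ on it, then $N(t_2)\le(1-\delta\epsilon^2/2)N(t_1)$.
\end{lemma}

\begin{proof}
We may assume $\xi\ne0$, so that $N>0$. Write $c_{jS}=\sum_{i\in S}c_{ji}$. Summing \eqref{eq:sys} over $S$ gives
\[
\dot x_S=\sum_{j\notin S}c_{jS}f(x_j)-\sum_{j\in S}c_{jS^c}f(x_j).
\]
The same formula holds for $\dot\xi_S$, with $(1-2x_j)\xi_j$ in place of $f(x_j)$. Using $f(x_S)=f(x_{S^c})$ and $(1-2x_S)u_S=(1-2x_{S^c})u_{S^c}$, we obtain
\begin{equation}\label{eq:u}
\dot u_S=\sum_{j\notin S}c_{jS}E(S,j)-\sum_{j\in S}c_{jS^c}E(S^c,j),
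\end{equation}
where, for a cut $A$ and $j\notin A$,
\[
E(A,j)=\frac{f(x_j)}{f(x_A)}\big[(1-2x_j)u_{\{j\}}-(1-2x_A)u_A\big].
\]
If $A^c=\{j\}$, then $E(A,j)=0$.

Consider a time at which $x\ge\epsilon\bm1$, $N\le1$ and $u_S\ge1-\epsilon^2$. If $j\notin S$ and $|S^c|\ge2$, then $S$, $\{j\}$ and $S^c\setminus\{j\}$ partition $\V$ into three cuts. Apply Lemma \ref{lm:three} to the masses of these cuts and their values of $u$, in this order. Its linear constraint is $\bm1^\top\xi=0$, and it gives $E(S,j)\le-\epsilon^2/2$. If $j\in S$ and $|S|\ge2$, the same argument for $-\xi$ and $S^c$ gives $-E(S^c,j)\le-\epsilon^2/2$. So every term of \eqref{eq:u} is nonpositive. Since $n\ge3$, one of $S,S^c$ has at least two elements; call it $R$. We have shown that
\begin{equation}\label{eq:drop}
x\ge\epsilon\bm1,\quad N\le1,\quad u_S\ge1-\epsilon^2
\qquad\Longrightarrow\qquad \dot u_S\le-\tfrac12\epsilon^2\chi_R.
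\end{equation}

At almost every time, $\dot N=\dot u_S$ for a maximizing cut $S$. Scaling $\xi$ so that $N=1$ at that time, and taking $\epsilon=l(t)$ in \eqref{eq:drop}, gives $\dot N\le0$.

For the second claim, scale so that $N(t_1)=1$. Then $N\le1$ on $[t_1,t_2]$. By \eqref{eq:drop}, $\max\{u_S,1-\epsilon^2\}$ is nonincreasing there for every cut $S$. Hence either $u_S(t_2)\le1-\epsilon^2$, or $u_S>1-\epsilon^2$ on the whole interval and \eqref{eq:drop} can be integrated. In both cases $u_S(t_2)\le1-\delta\epsilon^2/2$.
\end{proof}

We now pass to finite distances. Only one of the two solutions needs a lower bound.

\begin{lemma}\label{lm:finite}
Let $x,y$ be solutions in $\Delta_n^\circ$, and let $D(t)=d(x(t),y(t))$. Then $D$ is nonincreasing. If $[t_1,t_2]$ is $\delta$-connected and $y\ge\epsilon\bm1$ on it, then
\[
e^{2D(t_2)}-1\le e^{-\delta\epsilon^2/2}\big(e^{2D(t_1)}-1\big).
\]
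\end{lemma}

\begin{proof}
Let $t_1<t_2$, $D_1=D(t_1)$ and $r=D_1/m$. Join $y(t_1)$ to $x(t_1)$ by the points $z^k$ of Lemma \ref{lm:chain}. Let $z$ lie on the segment from $z^{k-1}$ to $z^k$. Then $\psi(z_S)$ lies between $\psi(z^{k-1}_S)$ and $\psi(z^k_S)$, so $d(z,y(t_1))\le kr$. Also $dp/d\psi=f(p)$ and $|d\ln f(p)/d\psi|=|1-2p|\le1$, so
\[
|z^k_S-z^{k-1}_S|\le re^rf(z_S).
\]
The variations associated with this segment therefore have $N^\theta(t_1)\le re^r$. Lemma \ref{lm:inf} and \eqref{eq:length} give $D(t_2)\le mre^r$. Letting $m\to\infty$ proves the first claim.

Assume now the hypotheses of the second claim. By the first claim, the solution starting from $z$ at time $t_1$ stays within distance $kr$ of $y$. Its entries on $[t_1,t_2]$ are thus at least $\phi_{-kr}(\epsilon)\ge e^{-kr}\epsilon$. With $\eta=\delta\epsilon^2/2$, Lemma \ref{lm:inf} gives
\[
D(t_2)\le\sum_{k=1}^mre^r\big(1-\eta e^{-2kr}\big).
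\]
As $m\to\infty$, the sum tends to $D_1-\eta b/2$, where $b=1-e^{-2D_1}\in[0,1)$. By convexity of the exponential,
\[
e^{2D(t_2)}\le e^{2D_1}e^{-\eta b}\le e^{2D_1}(1-b+be^{-\eta})=1+e^{-\eta}(e^{2D_1}-1).\qedhere
\]
\end{proof}

The next lemma shows that a solution can approach the boundary of the simplex only near a vertex. Its proof is the propagation argument familiar from consensus theory; compare \cite{Mo04,XiLiBaSu17}.

\begin{lemma}\label{lm:harnack}
Under Assumption \ref{ass:1}, a solution starting in $\Delta_n$ at time $t_0$ satisfies $l(t)\ge\kappa s(t)$ for all $t\ge t_0+L$.
\end{lemma}

\begin{proof}
Fix $t\ge t_0$, and put $q=\delta e^{-T}/(2n)$ and $b_k=q^ks(t)/n$. We claim that, for $0\le k\le n-1$, at least $k+1$ entries of $x(t+kT)$ are at least $b_k$. For $k=0$ this follows from $h(t)\ge1/n$.

Let $k\le n-2$, and let $S$ consist of $k+1$ such indices. Let $j\in S$ and $\tau\in[0,T]$. By \eqref{eq:basic} and $q\le e^{-T}$, both $x_j$ and $1-x_j$ are at least $b_ke^{-\tau}$ at time $t+kT+\tau$. At that time $f(x_j)\ge\frac12b_ke^{-\tau}$, and therefore
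\[
\dot x_{S^c}\ge-x_{S^c}+\tfrac12b_ke^{-\tau}\chi_S.
\]
Integration gives $x_{S^c}(t+(k+1)T)\ge\frac12b_k\delta e^{-T}=nb_{k+1}$. Hence some entry outside $S$ is at least $b_{k+1}$ at that time, as are all entries in $S$. This proves the claim. Finally, $l(t+L)\ge b_{n-1}\ge q^{n-1}e^{-L}s(t+L)/n=\kappa s(t+L)$.
\end{proof}

Near a vertex, the factor in Lemma \ref{lm:inf} is too close to one to give the rate $1/t$. There we use a different estimate.

\begin{lemma}\label{lm:vertex}
Under Assumption \ref{ass:1}, there is $s_0>0$, depending only on $n,\delta,T$, with the following property. If $x(0)\in\tilde\Delta_n$, $L\le t_1<t_2$ and $s\le s_0$ on $[t_1,t_2]$, then every variation along $x$ satisfies
\[
N(t_2)\le\frac{4N(t_1)}{\kappa\,s(t_1)\,(t_2-t_1)}.
\]
\end{lemma}

\begin{proof}
Define
\[
q=\frac{\kappa\delta e^{-2T/\kappa}}{2n},\qquad
\mu=\frac{q^{n-2}}{(n-2)T},\qquad
K=\frac{16}{\kappa\mu},\qquad
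s_0=\min\Big\{\frac14,\frac\mu4,\frac1{6K}\Big\}.
\]
By continuity, a single individual, say $n$, attains $h$ throughout $[t_1,t_2]$. In this proof $i$ and $j$ range over $U=\{1,\dots,n-1\}$. Thus $s=\sum_jx_j$, and $\kappa s\le x_j\le s$ by Lemma \ref{lm:harnack}.

\emph{Step 1: reduction to a positive variation.} Eliminating $x_n$ and $\xi_n$ gives
\begin{align}
\dot x_i&=-f(x_i)+\sum_jc_{ji}f(x_j)+c_{ni}f(s),\label{eq:red}\\
\dot\xi_i&=-(1-2x_i)\xi_i+\sum_j\big[c_{ji}(1-2x_j)+c_{ni}(1-2s)\big]\xi_j.\label{eq:redvar}
\end{align}
The off-diagonal coefficients in \eqref{eq:redvar} are nonnegative. Let $\eta>0$ solve \eqref{eq:redvar} with $\eta_i(t_1)=x_i(t_1)$. Since $|\xi_i(t_1)|\le N(t_1)x_i(t_1)$, we have $|\xi_i|\le N(t_1)\eta_i$ on $[t_1,t_2]$. Put
\[
r_i=\eta_i/x_i,\qquad \sigma=\sum_j\eta_j,\qquad \bar r=\sigma/s.
\]
Every cut or its complement is a subset $S$ of $U$, for which $f(x_S)\ge\frac34x_S$. Hence
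\begin{equation}\label{eq:Nr}
N(t_2)\le\tfrac43N(t_1)\max_jr_j(t_2).
\end{equation}
Summing \eqref{eq:redvar} over $U$ gives
\begin{equation}\label{eq:sigma}
\dot\sigma=\sum_j\big[(1-c_{jn})(1-2x_j)-2(s-x_j)\big]\eta_j\ \ge\ -2s\sigma\ \ge\ -\tfrac\mu2\sigma.
\end{equation}

\emph{Step 2: the ratios $r_i$ are nearly equal.} From \eqref{eq:red} and \eqref{eq:redvar},
\[
\dot r_i=\sum_ja_{ij}(r_j-r_i)+g_i,
\]
where
\[
a_{ij}=\big[c_{ji}(1-x_j)+c_{ni}(1-s)\big]\frac{x_j}{x_i},\qquad
g_i=\eta_i-\sum_j(c_{ji}x_j+c_{ni}s)\frac{\eta_j}{x_i}.
\]
We have $a_{ij}\ge\frac\kappa2(c_{ji}+c_{ni})$, $\sum_ja_{ij}\le2/\kappa$ and $|g_i|\le2\sigma/\kappa$. In particular, for every nonempty proper subset $S$ of $U$,
\[
\sum_{i\in U\setminus S}\sum_{j\in S}a_{ij}\ge\tfrac\kappa2\,\chi_{S\cup\{n\}}.
\]

Consider the system $\dot v_i=\sum_ja_{ij}(v_j-v_i)$ on $[t_1,t_2]$. Its transition matrices are stochastic, and its nonnegative solutions satisfy $\dot v_i\ge-\frac2\kappa v_i+\sum_ja_{ij}v_j$. Suppose that the entries of such a solution in $S$ are at least $b$ at some time. As in Lemma \ref{lm:harnack}, after a further time $T$ these entries and at least one more are at least $qb$. Starting from unit vectors, we find that every transition matrix over a time $(n-2)T$ has all entries at least $q^{n-2}$. Such a matrix multiplies $\osc v$ by at most $1-q^{n-2}$. Consequently every solution satisfies $\osc v(t)\le2e^{-\mu(t-\tau)}\osc v(\tau)$ for $t_1\le\tau\le t\le t_2$.

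Now $r(t_1)=\bm1$, and \eqref{eq:sigma} gives $\sigma(\tau)\le e^{\mu(t-\tau)/2}\sigma(t)$. By variation of constants,
\[
\osc r(t)\le\frac8\kappa\int_{t_1}^te^{-\mu(t-\tau)}\sigma(\tau)\,d\tau\le K\sigma(t).
\]
Since $\bar r$ is a weighted mean of the $r_j$, it follows that
\begin{equation}\label{eq:close}
|r_j/\bar r-1|\le Ks\le\tfrac16.
\end{equation}

\emph{Step 3: decay of $\bar r$.} Let
\[
\alpha=\frac1s\sum_j(1-c_{jn})f(x_j)\ge0,\qquad
\beta=\frac1{s^2}\sum_jx_j(s-x_j).
\]
Because $|U|\ge2$, we have $s-x_j\ge\kappa s$, and so $\beta\ge\kappa$. By \eqref{eq:w}, $\dot s=\alpha s-\beta s^2$. Inserting $\eta_j/\sigma=(x_j/s)(r_j/\bar r)$ into \eqref{eq:sigma} and using \eqref{eq:close} gives
\[
\dot\sigma/\sigma\le(1+Ks)\alpha-2(1-Ks)\beta s.
\]
Subtracting $\dot s/s$, we get
\[
\frac{d}{dt}\ln\bar r\le K\alpha s-\beta s+2K\beta s^2=K\dot s-\beta(s-3Ks^2).
\]

Define $\underline s$ by $1/\underline s(t)=1/s(t_1)+\int_{t_1}^t\beta$, so that $\dot{\underline s}=-\beta\underline s^2$. Since $\frac{d}{dt}(1/s)\le\beta$, we have $\underline s\le s$. The function $p-3Kp^2$ is increasing on $[0,s_0]$, so
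\[
\ln\bar r(t_2)\le Ks_0-\int_{t_1}^{t_2}\beta(\underline s-3K\underline s^2)
\le4Ks_0+\ln\frac{\underline s(t_2)}{s(t_1)}.
\]
Here $4Ks_0\le2/3$ and $\underline s(t_2)\le1/(\kappa(t_2-t_1))$. The lemma follows from \eqref{eq:Nr}, \eqref{eq:close} and $\frac43\cdot\frac76e^{2/3}<4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
(a) This is the first claim of Lemma \ref{lm:finite}.

(b) Consider the solutions starting on the segment from $y(0)$ to $x(0)$, with their variations as in \eqref{eq:length}. All constants below depend only on $n,\delta,T,x(0),y(0)$. The function $1-\max_ix_i$ is concave, so $s(0)\ge s_*$ along the segment for some constant $s_*>0$. By Lemma \ref{lm:harnack} and \eqref{eq:basic}, all these solutions have $l(L)\ge\kappa e^{-L}s_*$. By \eqref{eq:var}, $\|\xi(L)\|_1\le2e^{2L}$. Hence $N(L)\le M_1$ for a constant $M_1$.

Fix one of these solutions. Let $t\ge L+T$ and $k=\lfloor(t-L)/T\rfloor$, and divide $[L,L+kT]$ into $k$ intervals of length $T$. Call an interval \emph{good} if $s>s_0$ somewhere on it, and let $m$ be the number of good intervals. On a good interval, $s\ge s_0e^{-T}$ and $l\ge\kappa s_0e^{-T}$. By Lemma \ref{lm:inf}, each good interval multiplies $N$ by at most a constant $\rho<1$, and $N$ never increases. If $m>k/2$, then $N(t)\le M_1\rho^{k/2}$.

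If $m\le k/2$, the other intervals form at most $m+1$ maximal runs, and one run contains at least $k/(2(m+1))$ intervals. Its left endpoint $t_1$ is either $L$ or the end of a good interval. So $s(t_1)\ge s_1:=\min\{e^{-L}s_*,e^{-T}s_0\}$. Applying Lemma \ref{lm:vertex} to this run gives
\[
N(t)\le M_1\rho^m\,\frac{8(m+1)}{\kappa s_1kT}.
\]
The sequence $(m+1)\rho^m$ is bounded. In both cases, therefore, $N(t)\le M/t$ for a constant $M$. Enlarging $M$ covers $L\le t\le L+T$. Now apply \eqref{eq:length} and \eqref{eq:l1}.

(c) Apply Lemma \ref{lm:finite} to consecutive intervals of length $T$, and then use \eqref{eq:l1}.

(d) Suppose that Assumption \ref{ass:2} holds, and let $y(0)=\frac1n\bm1$. For $t\le L$, we have $y_j(t)\ge e^{-L}/n\ge\kappa$. Together with Lemma \ref{lm:harnack}, this shows that $l\ge\kappa s$ along $y$ for all $t\ge0$.

Fix $i$, and let $w=1-y_i$. Whenever $w<1/2$, we have $s=w$ and $f(y_j)\ge\kappa w/2$ for $j\ne i$. Then \eqref{eq:w} gives $\dot w\ge\frac\kappa2\omega_iw-w^2$. So $v=\max\{1/w-2,0\}$ satisfies $v(0)=0$ and $\dot v\le1-\frac\kappa2\omega_iv$. It follows that
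\[
v(t)\le\int_0^t\exp\Big(-\frac\kappa2\int_\tau^t\omega_i\Big)d\tau
\le\frac{T}{1-e^{-\kappa\delta/2}}\le T+\frac{2T}{\kappa\delta}.
\]
Since $\delta\le\min\{1,T\}$ and $\kappa\le1/3$, we have $2+T\le T/(\kappa\delta)$. Hence $w\ge\kappa\delta/(3T)$ for every $i$, and $y\ge\epsilon\bm1$ with $\epsilon=\kappa^2\delta/(3T)$.

If $x(t_0)=p\in\tilde\Delta_n$, then all entries of $x(t_0+L)$ are at least $\kappa e^{-L}(1-\max_ip_i)$. Thus $d(x(t_0+L),y(t_0+L))$ is bounded independently of $t_0$. Part (c) and the triangle inequality give uniform exponential forgetting with $\lambda=\delta\epsilon^2/(2T)$.

Conversely, suppose that Assumption \ref{ass:2} fails. Then for some individual, say $n$, there are arbitrarily long intervals $[t_0,t_0+\ell]$ on which $\int\omega_n\le\ln2$. Fix $b\in(0,1/4)$, and start two solutions at $t_0$ with
\[
y_j(t_0)=\frac b{n-1},\qquad x_j(t_0)=\frac b{2(n-1)},\qquad j<n.
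\]
Let $w_x=1-x_n$ and $w_y=1-y_n$. By \eqref{eq:w}, each satisfies $\dot w\le\omega_nw$, so both stay at most $2b<1/2$ on the interval.

Subtract the equations \eqref{eq:red} for the two solutions and use $f(p)-f(q)=(1-p-q)(p-q)$. The differences $y_j-x_j$, $j<n$, satisfy a linear system with nonnegative off-diagonal coefficients, so they stay nonnegative. The last sum in \eqref{eq:w} equals $w^2-\sum_{j\ne i}x_j^2$, and therefore
\[
\dot w_y-\dot w_x\ge-(w_y^2-w_x^2)\ge-4b(w_y-w_x).
\]
Hence $\|x(t_0+\ell)-y(t_0+\ell)\|_1\ge\frac b2e^{-4b\ell}$ for arbitrarily large $\ell$, always from the same two initial states. Given any $\lambda>0$, the choice $b<\min\{1,\lambda\}/4$ rules out forgetting at the rate $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
(a) The constant $y=\frac1n\bm1$ is a solution, and
\[
e^{d(x,y)}=\max_S\frac{x_S/|S|}{x_{S^c}/|S^c|}\le\frac hl.
\]
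Apply Theorem \ref{thm:1}(c) with $\epsilon=1/n$.

(b) With $w=1-x_i$, equation \eqref{eq:w} reads $\dot w=-\sum_{j\ne i}x_j(w-x_j)$. So $x_i$ is nondecreasing, and $-w^2\le\dot w\le-\kappa^2s^2$ for $t\ge L$ by Lemma \ref{lm:harnack}. For such $t$, also $s\ge\min\{w,x_i\}\ge x_i(L)w$. The derivative of $1/w$ thus lies between $\kappa^2x_i(L)^2>0$ and $1$.

(c) The average of $C$ over $[0,T]$ is stochastic and irreducible. By the Perron--Frobenius theorem, we may scale $\zeta$ to lie in $\Delta_n^\circ$. For every $i$,
\[
1-2\zeta_i=\sum_{j\ne i}\zeta_j\big(1-c_{ji}(t)\big).
\]
Since the network is not a star, $\zeta_i<1/2$ for all $i$.

Let $\zeta_1$ be the largest entry. For $p\in[0,1]$, put $z_1(p)=p$. For $j>1$, let $z_j(p)\in[0,1/2]$ solve $f(z_j)=\zeta_jf(p)/\zeta_1$. These functions are continuous, vanish at $0$, and satisfy $z_j(p)\le p$. At $p_0=\zeta_1/(1-\zeta_1)<1$,
\[
\sum_{j>1}z_j(p_0)\ge\sum_{j>1}f(z_j(p_0))=f(p_0)/p_0=1-p_0.
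\]
So there is $p\in(0,p_0]$ for which $x^*=z(p)$ lies in $\Delta_n$. We have $f(x_i^*)=\nu\zeta_i$ for all $i$, where
\[
\nu=\sum_ix_i^*(1-x_i^*)\ge1-p_0\ge1-2\zeta_1.
\]
Thus $x^*$ is an equilibrium of \eqref{eq:sys} for all $t$, and $x_i^*\ge f(x_i^*)\ge\epsilon$. Apply Theorem \ref{thm:1}(c).

(d) Each $\omega_i$ has a positive integral over a period, so Assumption \ref{ass:2} holds. Let $y$ be the solution in Theorem \ref{thm:1}(d). Then $y(\cdot+P)$ is also a solution. By \eqref{eq:exp}, the differences $y((k+1)P)-y(kP)$ decay geometrically. Hence $y(kP)$ converges to a point of $\Delta_n^\circ$, which is fixed by the continuous period map. The periodic solution through this point has entries bounded away from zero. By Theorem \ref{thm:1}(c) with $t_0=L$, it attracts every solution in $\tilde\Delta_n$ exponentially fast, and so it is unique.
\end{proof}

The equilibrium $x^*$ is the same as that of the DeGroot--Friedkin model \cite{JiMiFrBu15}, for which an upper bound in terms of $\zeta$ appears in \cite{YeLiAnYuBa18}. The exceptional role of stars is also known from those papers.

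\section{Discussions}\label{discussion}

\emph{Comparison with the earlier rate.} The exponent in \eqref{eq:ds} is $\lambda=\delta/(2n^2T)$. In the notation of Remark \ref{rem:1}, the exponent in \cite[Theorem 1]{XiLiBaSu17} is
\[
\lambda_0=\frac{-\ln(1-b)}{B\bar\tau(n-1)},\qquad
b=e^{-n(n-1)B\bar\tau(1-2l_0)}\,\gamma^{n-1}\big(1-e^{-\underline\tau l_0}\big)^{n-1},
\]
where $l_0\le1/n$ is the smallest self-appraisal at a specified time. Put $q=\gamma\underline\tau e^{-(n-2)\underline\tau}$, so that $q\le\min\{\delta,1/e\}$. Then $b\le(q/n)^{n-1}\le\delta n^{1-n}/e$, and so $-\ln(1-b)\le1.05\,b$. Since $T\le2B\bar\tau$,
\[
\lambda_0\le\frac{\delta n^{1-n}}{4B\bar\tau}\le n^{3-n}\lambda.
\]
In \eqref{eq:ds} the initial state affects only the prefactor. Some such dependence is unavoidable, because solutions starting near an autocratic equilibrium remain near it for a long time.

\emph{Optimality.} Let $n\ge4$ be even, let $0<\delta\le\min\{1,T\}$, and put $a=\delta/T$. Take the fixed symmetric matrix $C$ of a ring whose edge weights alternate between $a/2$ and $1-a/2$. Every cut is crossed by at least two edges, so Assumption \ref{ass:1} holds. Consider the vector equal to $\cos(4\pi k/n)$ at both ends of the $k$th edge of the second kind. It is orthogonal to $\bm1$, and its Rayleigh quotient for $I-C$ is
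\[
\frac a2\Big(1-\cos\frac{4\pi}n\Big)\le\frac{4\pi^2\delta}{n^2T}=8\pi^2\lambda.
\]
The Jacobian of \eqref{eq:sys} at $\frac1n\bm1$ is $-(1-2/n)(I-C)$, so its slowest mode parallel to the simplex decays with exponent at most $8\pi^2\lambda$. The same holds for nearby solutions off the strong stable manifold. For even $n$, the exponent in \eqref{eq:ds} is therefore optimal in $n$, $\delta$ and $T$, up to an absolute constant. The order $n^{-2}$ agrees with that of linear averaging with time-varying doubly stochastic weights \cite{NeOlOzTs09}.

\emph{Scope.} Lemma \ref{lm:finite} does not involve the length of the interval. Suppose that the matrices share a left eigenvector $\zeta\in\Delta_n^\circ$ with $\max_i\zeta_i<1/2$, and that $\int_0^\infty\chi_S=\infty$ for every cut. The time axis then splits into infinitely many $1$-connected intervals, so every solution in $\Delta_n^\circ$ converges to $x^*$, even without Assumption \ref{ass:1}. On the other hand, we do not claim that the value of $\epsilon$ in Theorem \ref{thm:1}(d) is sharp. Our convergence statements also do not cover graphs that are merely rooted, which \cite{ChLiBeXuBa17} allows for fixed matrices with entries at most $1/2$.

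\section{Conclusion}\label{conclusion}

The continuous-time self-appraisal model is nonexpansive in the metric \eqref{eq:metric} for all time-varying stochastic interaction matrices. Under uniform joint strong connectivity, every non-autocratic initial state is forgotten at least at the rate $1/t$. Long star-like periods are the only obstruction to a uniform exponential rate. Convergence under a common left eigenvector, attraction to a periodic regime, and the optimal order of the doubly stochastic rate all follow from the same contraction estimate. Time-varying rooted networks and the distributed discrete-time model remain to be studied.

\end{document}
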